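# The Exact Conservatism of an LMI for Online Data-Driven Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case conservatism of the linear matrix inequality (LMI) that updates the gain in the online data-driven controller of Liu, Chen and Eising. The LMI is a sufficient condition for quadratically stabilizing, by static state feedback, the Minkowski sum of a data-consistent set and a drift ball. Let the bounds defining these sets be multiplied by $\gamma_1,\gamma_2\ge1$. We prove that solvability of the enlarged problem implies feasibility of the original LMI, for all Lipschitz plants and all their data, if and only if
$$\sqrt{1-\gamma_1^{-2}}+\sqrt{1-\gamma_2^{-2}}\ \ge\ 1 .$$
Thus, on the same data, an exact solution of this stabilization problem gains at most a factor $2/\sqrt3$ in the Lipschitz constant, and this factor is optimal. In the update period, it can gain an arbitrarily large factor. The worst-case examples are badly scaled plants with two states, one input and three samples.

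## I. Introduction

Direct data-driven control looks for one controller that works for every system compatible with the measurements. When these systems are described by a single quadratic matrix inequality, quadratic stabilization reduces without loss to a linear matrix inequality (LMI). The reduction uses either the matrix S-lemma [2], [3] or Petersen's lemma [4], [5].

For a linear time-varying (LTV) system there is a second uncertainty, because the plant keeps changing after the data are collected. In the online data-driven adaptive control (ODDAC) scheme of Liu, Chen and Eising [1], each new gain must therefore stabilize the Minkowski sum of a data-consistent set and a ball of future drifts. The gain is computed from an LMI with one multiplier for each summand. Remark 2 of [1] points out that this LMI is only sufficient and leaves its conservatism open. Other LMI-based adaptive schemes for LTV systems have since appeared [6], [7], as have methods for computing outer ellipsoids of such Minkowski sums [8], [9].

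The closest earlier results concern several real uncertainty blocks. Packard and Doyle [10] showed that quadratic stability under real and under complex block-structured perturbations are not equivalent. Accordingly, the multi-block form of Petersen's lemma is only sufficient [11]. The matrix cube theorem of Ben-Tal, Nemirovski and Roos [12] bounds the loss by $\pi/2$ for any number of real full blocks. For the LMI of [1], a routine argument lowers this to $\sqrt2$: one merges the two constraints and applies the S-lemma. Exact quadratic majorants for one power mean of two quadratic forms are given in [13], whereas the present problem involves a sum of two geometric means. To our knowledge, no tight bound for the LMI of [1] has been available.

This paper finds all pairs of factors by which the two uncertainty bounds must be enlarged to compensate for the LMI. With equal factors, the answer is $2/\sqrt3\approx1.155$. If only the drift ball is enlarged, no finite factor suffices. The positive result holds in every dimension, needs no excitation condition, and preserves both the gain and the Lyapunov matrix. It rests on a sharp version of Petersen's lemma for two nested blocks. The matching examples satisfy the standing assumptions of [1], their data come from the first period of ODDAC, and the LMI fails for every gain and Lyapunov matrix.

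Our benchmark throughout is the design problem posed in [1], namely a static gain with a common quadratic Lyapunov function at one update. We do not bound what other uncertainty descriptions or nonlinear controllers can achieve.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $M^*$ for the conjugate transpose, $M^\dagger$ for the Moore–Penrose inverse, and $\oplus$ for the Minkowski sum. The standard basis vectors are $e_j$, and $\mathrm i$ is the imaginary unit. A real quadratic form $f$ is identified with its symmetric matrix, and $\langle f,\Omega\rangle:=\operatorname{tr}(f\Omega)$.

Section II recalls the design problem and the LMI. Section III bounds the conservatism, and Section IV constructs examples that match the bound. Section V concludes, and the proofs are in the Appendix.

## II. Preliminaries

The plant is
$$x(t+1)=A(t)x(t)+B(t)u(t),\tag{1}$$
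with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and unknown $\Theta(t):=[A(t)\ \ B(t)]$. A decay rate $\lambda\in(0,1)$ and a constant $L>0$ are given. The standing assumptions of [1] are the following.

**Assumption 1 (Bounded drift).** $\|\Theta(t)-\Theta(s)\|\le L|t-s|$ for all $t,s$.

**Assumption 2 (Controllability and initialization).** Every pair $(A(t),B(t))$ is controllable. Matrices $K_0$ and $P_0\succ0$ are known such that $(A(0)+B(0)K_0)^\top P_0(A(0)+B(0)K_0)\preceq\lambda P_0$.

ODDAC applies a static gain, initially $K_0$, and replaces it every $T$ steps. During the $T^W<T$ steps before an update, it adds an exciting signal $v(t)$ to the input and records the trajectory.

Fix an update time $t^S$. For $t=t^S-T^W,\dots,t^S-1$, let $Z$ have the columns $\left[\begin{smallmatrix}x(t)\\u(t)\end{smallmatrix}\right]$ and let $X^+$ have the columns $x(t+1)$. Put
$$\zeta:=\Big(\sum_{k=1}^{T^W}k^2\big(|x(t^S-k)|^2+|u(t^S-k)|^2\big)\Big)^{1/2}.\tag{2}$$
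For $\gamma\ge1$, define the sets of real matrices
$$\Sigma(\gamma):=\{\Theta:\|X^+-\Theta Z\|\le\gamma L\zeta\},\qquad \Sigma^D(\gamma):=\{\Delta:\|\Delta\|\le\gamma LT\}.\tag{3}$$
The sets used in [1] are $\Sigma(1)$ and $\Sigma^D(1)$. Under Assumption 1, the Frobenius norm of $X^+-\Theta(t^S)Z$ is at most $L\zeta$. Hence $\Theta(t^S)\in\Sigma(1)$, and the plant stays in $\Sigma(1)\oplus\Sigma^D(1)$ until the next update.

**Problem 1 (Gain design with margins $(\gamma_1,\gamma_2)$).** Find $P\succ0$ and $K$ such that
$$(A+BK)^\top P(A+BK)\preceq\lambda P\quad\text{for all }[A\ \ B]\in\Sigma(\gamma_1)\oplus\Sigma^D(\gamma_2).\tag{4}$$

Margins $(1,1)$ give Problem 2 of [1]. For fixed data, margins $(\gamma,\gamma)$ replace $L$ by $\gamma L$, and margins $(1,N)$ make the coming period $N$ times longer.

The LMI of [1, Proposition III.1] asks for $Q\succ0$, $Y\in\mathbb R^{m\times n}$ and $\alpha_1,\alpha_2\ge0$ such that
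$$\begin{bmatrix}\Lambda&-\alpha_1X^+Z^\top&0&0\\-\alpha_1Z(X^+)^\top&\alpha_1ZZ^\top&0&V\\0&0&\alpha_2I&V\\0&V^\top&V^\top&Q\end{bmatrix}\succeq0,\tag{5}$$
where
$$V:=\begin{bmatrix}Q\\Y\end{bmatrix},\qquad \Lambda:=\lambda Q-\alpha_1\big(L^2\zeta^2I-X^+(X^+)^\top\big)-\alpha_2L^2T^2I.$$
Set $K=YQ^{-1}$ and $F:=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. By a Schur complement, (5) holds if and only if
$$\begin{aligned}\lambda y^*Qy-|Q^{1/2}F^\top(a_1+a_2)|^2\ \ge\ &\alpha_1\big(L^2\zeta^2|y|^2-|(X^+)^\top y-Z^\top a_1|^2\big)\\&+\alpha_2\big(L^2T^2|y|^2-|a_2|^2\big)\end{aligned}\tag{6}$$
for all real vectors $y,a_1,a_2$, or equivalently for all complex ones. Taking $a_1=\Theta^\top y$ and $a_2=\Delta^\top y$ shows that $(Q^{-1},K)$ then solves Problem 1 with margins $(1,1)$. We ask which margins make the converse true.

## III. A Bound on the Conservatism

We first state an inequality for quadratic forms and then apply it to the LMI.

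### A. Petersen's lemma for two nested blocks

For nonzero positive semidefinite forms $h$ and $r$, Petersen's lemma says that $g\ge2\sqrt{hr}$ holds pointwise if and only if $g\succeq\beta h+r/\beta$ for some $\beta>0$. The next lemma gives the correction that is needed for two such terms.

**Lemma III.1 (Two nested blocks).** *Let $\theta_1,\theta_2\in(0,1)$ satisfy $\theta_1+\theta_2\ge1$. Let $g,h,k,r_1,r_2$ be positive semidefinite forms on $\mathbb R^d$, with $h,r_1,r_2$ nonzero and $\theta_1^2h\preceq k\preceq h$. If*
$$g(z)\ge2\sqrt{k(z)r_1(z)}+2\sqrt{h(z)r_2(z)}\quad\text{for all }z\in\mathbb R^d,\tag{7}$$
*then there exist $\beta_1,\beta_2>0$ such that*
$$g\ \succeq\ \beta_1(k-\theta_1^2h)+\frac{r_1}{\beta_1}+\beta_2(1-\theta_2^2)h+\frac{r_2}{\beta_2}.\tag{8}$$

**Remark 1 (Why the nesting matters).** For two unrelated blocks, a loss of $\sqrt2$ cannot be avoided. On $\mathbb R^2$, take
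$$k=z_1^2,\quad r_1=z_2^2,\quad h=\tfrac12(z_1+z_2)^2,\quad r_2=\tfrac12(z_1-z_2)^2,\quad g=\sqrt2\,|z|^2.$$
Then (7) holds. Taking traces in $g\succeq\gamma^{-2}(\beta_1k+\beta_2h)+r_1/\beta_1+r_2/\beta_2$ gives $2\sqrt2\ge4/\gamma$, that is, $\gamma\ge\sqrt2$. The constant $2/\sqrt3$ therefore cannot come from a general two-block theorem. It uses the fact that both sets in (3) are defined by the same unweighted norm.

### B. Feasibility of the LMI

**Theorem III.2 (Sufficient margins).** *Let the data be generated by (1) under Assumption 1, and let $\gamma_1,\gamma_2\ge1$ satisfy*
$$\sqrt{1-\gamma_1^{-2}}+\sqrt{1-\gamma_2^{-2}}\ \ge\ 1.\tag{9}$$
*If $(P,K)$ solves Problem 1 with margins $(\gamma_1,\gamma_2)$, then $Q=P^{-1}$ and $Y=KP^{-1}$ satisfy (5) for some $\alpha_1,\alpha_2>0$.*

The proof uses Assumption 1 only to ensure that $\Sigma(1)$ is nonempty. The matrix $Z$ need not have full row rank.

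**Remark 2 (Additional design constraints).** The stability analysis in [1] also bounds each Lyapunov matrix and compares it with the preceding one. Theorem III.2 leaves $(P,K)$ unchanged, so it remains valid when these conditions, or any others on $(P,K)$, are added to both designs.

## IV. Worst-Case Examples

This section shows that no point outside the region (9) has the same property.

### A. Sharpness and its consequences

**Theorem IV.1 (Necessary margins).** *Let $\lambda\in(0,1)$, and let $\gamma_1,\gamma_2\ge1$ violate (9). There exist $L>0$, a period $T$, a time-invariant plant with $n=2$ and $m=1$ satisfying Assumptions 1 and 2, an initial state and an exciting signal such that, at the first update of ODDAC with $T^W=3$:*

*(i) Problem 1 with margins $(\gamma_1,\gamma_2)$ is solvable;*

*(ii) the LMI (5) has no solution.*

*The open-loop spectral radius exceeds $\sqrt\lambda$. If $\lambda$ is sufficiently close to one, depending on the margins, the plant is open-loop unstable.*

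In particular, the condition $\theta_1+\theta_2\ge1$ in Lemma III.1 cannot be weakened. Evaluating (9) at $(\gamma,\gamma)$ and at $(1,N)$ gives the answer to the question in [1, Remark 2].

**Corollary IV.2 (Drift rate and update period).** *Consider plants satisfying Assumptions 1 and 2.*

*(i) If (5) is infeasible, then Problem 2 of [1] has no solution for the same data with $L$ replaced by $2L/\sqrt3$. This statement fails for every factor smaller than $2/\sqrt3$.*

*(ii) For every positive integer $N$, there is an instance in which (5) is infeasible for the period $T$, although Problem 2 of [1] is solvable for the same data, the same $L$ and the period $NT$.*

Condition (9) also describes the transition between these two cases. For $\gamma_1>1$, the smallest sufficient drift margin is
$$\gamma_2=(2\theta_1-\theta_1^2)^{-1/2},\qquad\theta_1=\sqrt{1-\gamma_1^{-2}}.$$
It is about $1.96$ at $\gamma_1=1.01$, and it grows like $\big(8(\gamma_1-1)\big)^{-1/4}$ as $\gamma_1\downarrow1$.

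### B. The construction

The example is an oscillator that feedback makes lightly damped. Its coordinates are scaled so that each set in (3) acts, in the limit, as one real parameter. Three numbers are chosen in order: $c$ large, then $\varepsilon$ small, and then the integer $T$ large.

*A triangle.* Put $\theta_j=\sqrt{1-\gamma_j^{-2}}$. Since (9) fails, we can choose $\tau\in(\theta_1,1-\theta_2)$. We can then choose positive numbers $\rho_j,\ell_j$ with
$$\rho_1^2>1-\tau^2,\qquad\rho_2^2>1-(1-\tau)^2,\qquad\rho_j<\ell_j<1/\gamma_j.\tag{10}$$
These satisfy $\rho_j<1$ and $\rho_1^2+\rho_2^2>1$, so $1,\rho_1,\rho_2$ are the sides of a nondegenerate triangle. Take linearly independent row vectors $m_1,m_2\in\mathbb R^{1\times2}$ with
$$|m_j|=\rho_j,\qquad m_2-m_1=p:=[0\ \ 1].$$
Define
$$l_1:=(1-\tau)m_1,\quad l_2:=\tau m_2,\quad s:=l_1+l_2,\quad G:=p^\top p+s^\top s\succ0.$$

*A normalized plant.* Let
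$$J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad q:=\begin{bmatrix}1\\ \mathrm i\end{bmatrix},\qquad d_j:=\mathrm i\,\overline{m_jq},$$
so that $|d_j|=\rho_j$. Let $b\in\mathbb R^2$ be the unique vector with $q^*b=-(cd_1+d_2)$. Set
$$A_\star:=J\big(I-\tfrac\varepsilon2G\big),\qquad\bar A:=A_\star-\varepsilon bl_2,\qquad\kappa_0:=l_2-l_1/c.\tag{11}$$

*The plant.* With $D:=\operatorname{diag}(1,T)$, take
$$A=\sqrt\lambda\,D\bar AD^{-1},\quad B=\frac{\sqrt\lambda\,\varepsilon}{T^2}Db,\quad K_0=T^2\kappa_0D^{-1},\quad L=\frac{\sqrt\lambda\,\varepsilon\ell_2}{T^3}.\tag{12}$$

*The data.* Let $C_0:=\sqrt\lambda(\bar A+\varepsilon b\kappa_0)$ and $\Xi:=[e_1\ \ C_0e_1\ \ C_0^2e_1]$. For small $\varepsilon$, the eigenvalues of $C_0$ are nonreal. Hence $C_0$ is invertible, and the first two columns of $\Xi$ are independent. Let $\omega\in\mathbb R^3$ satisfy $\Xi\omega=0$ and $\omega_3=1$, and put
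$$\zeta_\infty:=\Big(\sum_{k=1}^3k^2(\kappa_0C_0^{3-k}e_1)^2\Big)^{1/2},\qquad\sigma:=\frac{\ell_2\zeta_\infty|\omega|}{c\,\ell_1}.$$
Both numbers are positive because $\kappa_0\ne0$. Finally, take
$$x(0)=DC_0^{3-T}e_1,\qquad v(T-3)=v(T-2)=0,\qquad v(T-1)=\sigma T.\tag{13}$$

The Appendix shows that $P=D^{-2}$ and $K=T^2l_2D^{-1}$ solve Problem 1. It also shows that the complex version of $\Sigma(1)\oplus\Sigma^D(1)$ contains a plant with an uncontrollable eigenvalue of modulus greater than $\sqrt\lambda$. This rules out (5), and with it any other design whose guarantee extends to complex matrices. The use of complex perturbations to expose a gap follows [10].

**Remark 3 (Small or random excitation).** Multiplying $x(0)$ and $v$ by a common nonzero constant changes neither conclusion of Theorem IV.1, so $v$ can be made arbitrarily small. The proof uses strict inequalities, an invertible $Z$ and a simple eigenvalue. Both conclusions therefore persist under small changes of $x(0)$ and $v$. If the three values of $v$ have a joint density that is positive near zero, the conclusions hold with positive probability for a suitable initial state.

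## V. Conclusion

Condition (9) describes exactly which margins compensate for the gain-update LMI of ODDAC. Solving the underlying quadratic stabilization problem exactly gains at most about $15.5\%$ in the Lipschitz constant, but it can lengthen the certified update period by any factor. These comparisons concern one update with fixed data. The extremal examples use a long period and a Lyapunov matrix with condition number $T^2$. The exact conservatism under prescribed bounds on the gain and on this condition number remains open.

## Appendix

### Proof of Lemma III.1

Put $f_1:=k-\theta_1^2h$ and $f_2:=(1-\theta_2^2)h$. We may assume that $f_1\ne0$. Indeed, if $k=\theta_1^2h$, apply the result with $(k,r_1)$ replaced by $(h,\theta_1^2r_1)$, which leaves (7) unchanged. Dropping the first term of the resulting inequality gives (8), with first multiplier $\beta_1/\theta_1^2$.

*Step 1: Reduction to the plane.* Let $\Phi(\beta)$ be the largest eigenvalue of
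$$M(\beta):=\sum_{j=1}^2\big(\beta_jf_j+r_j/\beta_j\big)-g.$$
The trace of $M(\beta)$ tends to infinity if either $\beta_j$ tends to $0$ or $\infty$. Hence $\Phi$ has a minimizer $\beta\in(0,\infty)^2$. We must show that $\Phi(\beta)\le0$.

Consider the matrices $\Omega\succeq0$ of trace one whose range lies in the top eigenspace of $M(\beta)$. The vectors $\big(\langle f_j-\beta_j^{-2}r_j,\Omega\rangle\big)_{j=1,2}$ form a compact convex set. Its support function is the directional derivative of $\Phi$ at $\beta$, which is nonnegative in every direction. The set therefore contains zero, so some such $\Omega$ satisfies
$$\langle f_j,\Omega\rangle=\beta_j^{-2}\langle r_j,\Omega\rangle,\qquad j=1,2.$$

Choose an extreme point among these $\Omega$. It has rank at most two, by the standard argument of [14]. If its rank were three or more, the symmetric matrices supported on its range would form a space of dimension at least six. One could then perturb $\Omega$ in two opposite directions while preserving the three linear equations.

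For this $\Omega$,
$$\Phi(\beta)=\langle M(\beta),\Omega\rangle=2\sum_{j=1}^2\sqrt{\langle f_j,\Omega\rangle\langle r_j,\Omega\rangle}-\langle g,\Omega\rangle.$$
Write $\Omega=WW^\top$ with $W\in\mathbb R^{d\times2}$, and replace each form $f$ by $W^\top fW$. This preserves (7) and the ordering of the forms, although some forms may now vanish. It remains to prove, on $\mathbb R^2$, that
$$\operatorname{tr}g\ \ge\ 2\sqrt{\operatorname{tr}f_1\operatorname{tr}r_1}+2\sqrt{\operatorname{tr}f_2\operatorname{tr}r_2}.\tag{14}$$
This is trivial if $h=0$. Otherwise, divide $h,k$ by $\operatorname{tr}h$ and multiply $r_1,r_2$ by the same number. We may thus assume that $\operatorname{tr}h=1$.

*Step 2: Frames.* Call a finite family $(z_\nu)$ in $\mathbb R^2$ a frame if $\sum_\nu z_\nu z_\nu^\top=I$. Given a frame and positive semidefinite forms $f,r$, put
$$\Gamma(f,r):=\operatorname{tr}f\,\operatorname{tr}r-\Big(\sum_\nu\sqrt{f(z_\nu)r(z_\nu)}\Big)^2.$$
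Summing (7) over the frame gives (14), provided that
$$\Gamma(k,r_1)\le\theta_1^2\operatorname{tr}r_1,\qquad\Gamma(h,r_2)\le\theta_2^2\operatorname{tr}r_2.\tag{15}$$
We construct such a frame with the help of two facts.

First, for $c\ge0$, the triangle inequality in $\mathbb R^2$ gives
$$\Big(\sum_\nu\sqrt{fr+cr^2}\Big)^2\ge\Big(\sum_\nu\sqrt{fr}\Big)^2+c(\operatorname{tr}r)^2,$$
where the forms under the sums are evaluated at $z_\nu$. Hence, for every frame,
$$\Gamma(f+cr,r)\le\Gamma(f,r).\tag{16}$$

Second, every $2\times2$ matrix $\Omega\succeq0$ has a decomposition $\Omega=z_1z_1^\top+z_2z_2^\top$ with
$$\sum_{\nu=1}^2\sqrt{h(z_\nu)r_2(z_\nu)}=\sqrt{\langle h,\Omega\rangle\langle r_2,\Omega\rangle}.\tag{17}$$
We call this decomposition balanced; it is an instance of the decomposition in [15]. To obtain it, note that
$$\Omega^{1/2}\big(\langle r_2,\Omega\rangle h-\langle h,\Omega\rangle r_2\big)\Omega^{1/2}$$
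has trace zero, and so has zero diagonal in some orthonormal basis. Let $z_1,z_2$ be the images of that basis under $\Omega^{1/2}$. The vectors $(h(z_\nu))_\nu$ and $(r_2(z_\nu))_\nu$ are then linearly dependent, which gives (17).

*Step 3: Reduction of the first block to rank one.* A balanced decomposition of $I$ has $\Gamma(h,r_2)=0$. We are therefore done whenever the first inequality in (15) holds for every frame. This covers the case $r_1=0$.

If $r_1\ne0$, subtract from $k$ the largest multiple of $r_1$ that leaves it positive semidefinite. The remainder is singular, so it equals $pp^\top$ for some $p\in\mathbb R^2$, and $pp^\top\preceq h$. By (16),
$$\Gamma(k,r_1)\le\Gamma(pp^\top,r_1)\le|p|^2\operatorname{tr}r_1.$$
We may thus assume that $|p|>\theta_1$.

Now subtract from $r_1$ the largest possible multiple of $pp^\top$, leaving $ll^\top\preceq r_1$. By (16) and the symmetry of $\Gamma$,
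$$\Gamma(k,r_1)\le\Gamma(pp^\top,ll^\top).$$
We may thus also assume that $l\ne0$. The first inequality in (15) now follows if
$$\sum_\nu|p^\top z_\nu|\,|l^\top z_\nu|\ \ge\ |l|\sqrt{|p|^2-\theta_1^2}.\tag{18}$$

*Step 4: A family of frames satisfying (18).* Define
$$w:=\sqrt{|p|^2-\theta_1^2}\ \frac l{|l|},\qquad a_\pm:=\frac{p\pm w}{\sqrt{2p^\top(p\pm w)}}.$$
The denominators are positive because $|w|<|p|$. Direct calculation gives
$$a_\pm a_\pm^\top p=\frac{p\pm w}2,\qquad4(p^\top a_\pm)^2\big(1-|a_\pm|^2\big)=\theta_1^2.\tag{19}$$
Hence the $2\times2$ matrix $S:=I-a_+a_+^\top-a_-a_-^\top$ satisfies $Sp=0$ and has positive trace. It follows that $S\succeq0$.

For $\eta\in[0,1]$, put
$$\Omega_\eta:=a_+a_+^\top+\eta S,\qquad\text{so that}\qquad I-\Omega_\eta=a_-a_-^\top+(1-\eta)S.$$
Both matrices are positive semidefinite, and $(2\Omega_\eta-I)p=w$. The matrices $2\Omega_\eta-I$ are a planar instance of Krein's interval of contractive extensions [16].

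Form a frame by joining balanced decompositions of $\Omega_\eta$ and $I-\Omega_\eta$. For every $\eta$,
$$\sum_\nu|p^\top z_\nu|\,|l^\top z_\nu|\ge l^\top(2\Omega_\eta-I)p=l^\top w,$$
which is (18).

*Step 5: Choice of $\eta$.* If $r_2=0$, any $\eta$ will do. Otherwise, for $0\preceq\Omega\preceq I$, define $\varphi,\psi\in[0,\pi/2]$ and $\delta(\Omega)$ by
$$\sin^2\varphi=\langle h,\Omega\rangle,\qquad\sin^2\psi=\frac{\langle r_2,\Omega\rangle}{\operatorname{tr}r_2},\qquad\delta(\Omega):=\sin(\psi-\varphi).$$
The function $\delta$ is continuous, and $\delta(I-\Omega)=-\delta(\Omega)$. By (17), the frame of Step 4 satisfies
$$\sum_\nu\sqrt{h(z_\nu)r_2(z_\nu)}=\sqrt{\operatorname{tr}r_2}\,\cos(\psi-\varphi),$$
where the angles are those of $\Omega_\eta$. Thus $\Gamma(h,r_2)=\delta(\Omega_\eta)^2\operatorname{tr}r_2$.

Consider $\Omega=a_\pm a_\pm^\top$. Since $h\succeq pp^\top$ and $r_2\preceq(\operatorname{tr}r_2)I$, we have
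$$\sin\varphi\ge|p^\top a_\pm|,\qquad\cos^2\psi\ge1-|a_\pm|^2.$$
By (19), $2\sin\varphi\cos\psi\ge\theta_1$. Therefore
$$\delta(a_\pm a_\pm^\top)=\sin(\psi+\varphi)-2\sin\varphi\cos\psi\le1-\theta_1\le\theta_2.$$
This gives $\delta(\Omega_0)\le\theta_2$ and $\delta(\Omega_1)\ge-\theta_2$. By continuity, some $\eta\in[0,1]$ has $|\delta(\Omega_\eta)|\le\theta_2$. Its frame satisfies both inequalities in (15). $\square$

### Proof of Theorem III.2

The set $\Sigma(1)$ is nonempty. If $a^\top Z=0$, adding any multiple of $e_1a^\top$ to a member of $\Sigma(\gamma_1)$ gives another member. Since (4) bounds the closed-loop matrix, we must have $a^\top F=0$. Consequently,
$$F=ZR,\qquad R:=Z^\dagger F.$$
In particular, $R\ne0$ and $\zeta>0$.

Put $\hat\Theta:=X^+Z^\dagger$ and $E:=X^+-\hat\Theta Z$. Then $EZ^\top=0$, so for every $\Theta$,
$$(X^+-\Theta Z)(X^+-\Theta Z)^\top=EE^\top+(\Theta-\hat\Theta)ZZ^\top(\Theta-\hat\Theta)^\top.\tag{20}$$
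Because $\Sigma(1)$ is nonempty, $EE^\top\preceq L^2\zeta^2I$. Let $H:=\gamma_1^2L^2\zeta^2I-EE^\top$. Since $Z^\dagger Z$ is an orthogonal projection, (20) shows that
$$\hat\Theta+H^{1/2}\Upsilon Z^\dagger\in\Sigma(\gamma_1)\quad\text{whenever }\|\Upsilon\|\le1.$$

By (4) and the Cauchy–Schwarz inequality, every $\Theta\in\Sigma(\gamma_1)\oplus\Sigma^D(\gamma_2)$ satisfies
$$2y^\top\Theta Fx\le\lambda y^\top Qy+x^\top Px$$
for all real $x,y$. Maximizing the left side over $\Upsilon$ and over the drift ball gives
$$g(x,y):=\lambda y^\top Qy+x^\top Px-2y^\top\hat\Theta Fx\ \ge\ 2|H^{1/2}y|\,|Rx|+2\gamma_2LT|y|\,|Fx|.$$
This is (7) for the forms
$$h=|y|^2,\quad k=|y|^2-\frac{|E^\top y|^2}{(\gamma_1L\zeta)^2},\quad r_1=(\gamma_1L\zeta)^2|Rx|^2,\quad r_2=(\gamma_2LT)^2|Fx|^2.$$

Set $\theta_j=\sqrt{1-\gamma_j^{-2}}$. By (9), both numbers lie in $(0,1)$ and their sum is at least one. The bound on $EE^\top$ gives $\theta_1^2h\preceq k\preceq h$. Apply Lemma III.1, and put $\alpha_1=\beta_1/(\gamma_1L\zeta)^2$ and $\alpha_2=\beta_2/(\gamma_2LT)^2$. We obtain
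$$g(x,y)\ge\alpha_1\big(L^2\zeta^2|y|^2-|E^\top y|^2\big)+\alpha_2L^2T^2|y|^2+\frac{|Rx|^2}{\alpha_1}+\frac{|Fx|^2}{\alpha_2}.\tag{21}$$

Given real $y,a_1,a_2$, take $x=QF^\top(a_1+a_2)$ and $w=Z^\top(a_1-\hat\Theta^\top y)$. The left side of (6) equals
$$g(x,y)-2w^\top Rx-2a_2^\top Fx.$$
Moreover, $|(X^+)^\top y-Z^\top a_1|^2=|E^\top y|^2+|w|^2$. Inequality (6) now follows from (21) together with
$$\frac{|Rx|^2}{\alpha_1}-2w^\top Rx\ge-\alpha_1|w|^2,\qquad\frac{|Fx|^2}{\alpha_2}-2a_2^\top Fx\ge-\alpha_2|a_2|^2.\qquad\square$$

### Proof of Theorem IV.1

We use the notation of Section IV-B.

*Step 1: Properties of the triangle.* We first claim that
$$2|p\xi|\big(|l_1\xi|+|l_2\xi|\big)\le\xi^\top G\xi\quad\text{for all }\xi\in\mathbb R^2.\tag{22}$$
It suffices to bound $|2(p\xi)(l_2\pm l_1)\xi|$ by $\xi^\top G\xi=(p\xi)^2+(s\xi)^2$. For the plus sign this is immediate.

For the minus sign, put $\eta=2\tau-1$. Since $m_1=s-\tau p$ and $m_2=s+(1-\tau)p$,
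$$2(p\xi)(l_2-l_1)\xi=2\eta(p\xi)(s\xi)+(1-\eta^2)(p\xi)^2=\xi^\top G\xi-(s\xi-\eta p\xi)^2.$$
The last expression is at most $\xi^\top G\xi$, and the middle one is at least $-\xi^\top G\xi$. This proves (22).

Next, let $\bar\rho:=(1-\tau)\rho_1^2+\tau\rho_2^2$. Then
$$\operatorname{tr}G=1+|s|^2=1+\bar\rho-\tau(1-\tau),$$
while (10) gives $\bar\rho>1-\tau(1-\tau)$. Since $\rho_1<1$, we also have
$$\operatorname{tr}G-2(1-\tau)\rho_1^2=1+\tau\rho_2^2-(1-\tau)(\rho_1^2+\tau)>0.$$
Together with the cosine rule, these facts give
$$(1-\tau)\rho_1^2<\tfrac12\operatorname{tr}G<\bar\rho,\qquad\chi:=m_1m_2^\top=\tfrac12(\rho_1^2+\rho_2^2-1)>0.\tag{23}$$

*Step 2: Choice of $c$ and $\varepsilon$.* We have $Jq=\mathrm iq$, $q^*J=\mathrm iq^*$ and $q^*q=2$. For a fixed complex matrix $M$ and small $\varepsilon$, the matrix $J+\varepsilon M$ therefore has a simple eigenvalue near $\mathrm i$, of modulus
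$$1+\tfrac\varepsilon2\operatorname{Im}(q^*Mq)+O(\varepsilon^2).$$
Its left eigenvector, normalized to have first entry one, tends to $q^*$. If $M$ is real, the other eigenvalue is the complex conjugate.

We apply this to three matrices, using
$$q^*Gq=\operatorname{tr}G,\qquad d_jm_jq=\mathrm i\rho_j^2,\qquad\operatorname{Im}(d_1m_2q)=\operatorname{Im}(d_2m_1q)=\chi.$$

| $J+\varepsilon M$ | $\operatorname{Im}(q^*Mq)$ |
|---|---|
| $\bar A$ | $c\tau\chi+\tau\rho_2^2-\frac12\operatorname{tr}G$ |
| $\bar A+\varepsilon b\kappa_0$ | $(1-\tau)(\rho_1^2+\chi/c)-\frac12\operatorname{tr}G$ |
| $\hat A:=\bar A-\varepsilon cd_1e_1\kappa_0$ | $\bar\rho-\frac12\operatorname{tr}G$ |

By (23), the third entry is positive. Fix $c>\rho_2/\rho_1$ so large that the first entry is positive and the second is negative. Then $b\ne0$. For all sufficiently small $\varepsilon>0$, the following statements hold.

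(a) The matrices $\bar A$ and $\bar A+\varepsilon b\kappa_0$ have nonreal eigenvalues. Their spectral radii are greater than one and less than one, respectively.

(b) The matrix $\hat A$ has a simple eigenvalue of modulus greater than one. Its left eigenvector $\hat y^*$, normalized by $\hat y^*e_1=1$, satisfies
$$|\hat y^*(b+cd_1e_1)|<\ell_2.$$
Indeed, the left side tends to $|d_2|=\rho_2$ as $\varepsilon\to0$.

(c) For all real $\delta_1,\delta_2$ with $|\delta_j|\le\gamma_j\ell_j$,
$$\|A_\star+\varepsilon e_1(\delta_1l_1+\delta_2l_2)\|<1.$$
To see this, put $\varrho:=\max_j\gamma_j\ell_j<1$ and note that $e_1^\top J=p$. By (22), uniformly in the $\delta_j$ and in unit vectors $\xi$,
$$\big|\big(A_\star+\varepsilon e_1(\delta_1l_1+\delta_2l_2)\big)\xi\big|^2\le1-\varepsilon(1-\varrho)\,\xi^\top G\xi+O(\varepsilon^2).$$

Fix such an $\varepsilon$. The plant (12) is constant, so Assumption 1 holds. It is controllable because $\bar A$ has no real eigenvector and $b\ne0$. By (a), the spectral radius of $A+BK_0$ is less than $\sqrt\lambda$, and a Lyapunov equation supplies $P_0$. Thus Assumption 2 holds.

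The claims about the open loop also follow from (a), because $\bar A$ does not depend on $\lambda$.

*Step 3: The uncertainty sets for large $T$.* Let $\bar D:=\operatorname{diag}(1,T,T^2)$. Since $A+BK_0=DC_0D^{-1}$, the choices (13) give $Z=\bar D\tilde Z$, where
$$\tilde Z=\begin{bmatrix}I&0\\ \kappa_0&\sigma/T\end{bmatrix}\begin{bmatrix}\Xi\\e_3^\top\end{bmatrix}.$$
Both factors are invertible, and the second maps $\omega$ to $e_3$. Hence, as $T\to\infty$,
$$T^{-1}\tilde Z^{-1}\to\sigma^{-1}\omega\,[-\kappa_0\ \ 1],\quad T^{-2}\zeta\to\zeta_\infty,\quad D^{-1}\to e_1e_1^\top,\quad T^{-2}\bar D\to e_3e_3^\top.\tag{24}$$

Since $X^+=[A\ \ B]Z$, the members of $\Sigma(\gamma_1)\oplus\Sigma^D(\gamma_2)$ are exactly the matrices
$$\Theta=[A\ \ B]+L\zeta\,\Upsilon_1Z^{-1}+LT\,\Upsilon_2\tag{25}$$
with real $\Upsilon_j$ satisfying $\|\Upsilon_j\|\le\gamma_j$. For real or complex $\Upsilon_j$, put $\tilde\Theta:=\lambda^{-1/2}D^{-1}\Theta\bar D$. By (12),
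$$\tilde\Theta=[\bar A\ \ \varepsilon b]+\varepsilon\ell_2D^{-1}\Big(\frac\zeta{T^2}\,\Upsilon_1\frac{\tilde Z^{-1}}T+\Upsilon_2\frac{\bar D}{T^2}\Big).\tag{26}$$
By (24) and the definition of $\sigma$, uniformly for bounded $\Upsilon_j$,
$$\tilde\Theta=[\bar A\ \ \varepsilon b]+\varepsilon e_1\big(c\delta_1[-\kappa_0\ \ 1]+\delta_2e_3^\top\big)+o(1),\tag{27}$$
where
$$\delta_1=\ell_1\,e_1^\top\Upsilon_1\omega/|\omega|,\qquad\delta_2=\ell_2\,e_1^\top\Upsilon_2e_3.$$

*Step 4: Problem 1 is solvable.* Take $K=T^2l_2D^{-1}$. Since $c(l_2-\kappa_0)=l_1$, equation (27) gives
$$\lambda^{-1/2}D^{-1}\Theta FD=\tilde\Theta\begin{bmatrix}I\\l_2\end{bmatrix}=A_\star+\varepsilon e_1(\delta_1l_1+\delta_2l_2)+o(1).$$
On $\Sigma(\gamma_1)\oplus\Sigma^D(\gamma_2)$, the $\delta_j$ are real and satisfy $|\delta_j|\le\gamma_j\ell_j$. By (c) and compactness, this matrix has norm less than one on the whole set once $T$ is large. Thus (4) holds with $P=D^{-2}$, which proves (i).

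*Step 5: The LMI is infeasible.* Choose the complex matrix
$$\Upsilon_1=\frac{d_1}{\ell_1}\,e_1\frac{\omega^\top}{|\omega|},\qquad\|\Upsilon_1\|=\frac{\rho_1}{\ell_1}<1.$$
With $\Upsilon_2=0$, equation (27) shows that $\tilde\Theta\to[\hat A\ \ \varepsilon(b+cd_1e_1)]$. By (b) and the continuity of a simple eigenpair, for large $T$ there exist $\tilde y$, $\mu$ and $\delta$ such that
$$\tilde y^*e_1=1,\qquad\tilde y^*\tilde\Theta=[\mu\tilde y^*\ \ {-\varepsilon\delta}],\qquad|\mu|>1,\qquad|\delta|<\ell_2.$$

Now take $\Upsilon_2=(\delta/\ell_2)e_1e_3^\top$, so that $\|\Upsilon_2\|<1$. By (26), this adds exactly $\varepsilon\delta e_1e_3^\top$ to $\tilde\Theta$. The resulting matrix (25) and the vector $y:=D^{-1}\tilde y\ne0$ satisfy
$$y^*\Theta=[\sqrt\lambda\,\mu\,y^*\ \ 0].\tag{28}$$

Suppose that (5) has a solution. In (6), use this $y$ together with
$$a_1=\big([A\ \ B]+L\zeta\Upsilon_1Z^{-1}\big)^*y,\qquad a_2=LT\,\Upsilon_2^*y.$$
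The right side of (6) is nonnegative, because $\|\Upsilon_1\|,\|\Upsilon_2\|<1$. By (28), $F^\top(a_1+a_2)=\sqrt\lambda\,\bar\mu\,y$ for every gain $K$. The left side of (6) therefore equals
$$\lambda(1-|\mu|^2)\,y^*Qy<0.$$
This contradiction proves (ii). $\square$
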